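\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[comma]{natbib}
\numberwithin{equation}{section}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator*{\ave}{ave}
\newcommand{\bbT}{\mathrm{T}}
\newcommand{\bbZ}{\mathrm{Z}}
\newcommand{\bl}{\bm\lambda}
\newcommand{\be}{\bm e}
\newcommand{\bd}{\bm d}
\newcommand{\bb}{\bm b}
\newcommand{\bbeta}{\bm\beta}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{\bf A Short Proof of a Corrected Convergence Rate for Eigen-Adjusted Functional Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In eigen-adjusted Functional Principal Component Analysis (FPCA), eigenvalues that depend on a covariate are estimated by weighted least squares. The main theorem of Jiang, Lila, Aston and Wang gives an almost sure uniform rate for this estimator. We show that the theorem cannot be proved as printed: it fails for four separate reasons, three of which persist for arbitrarily slow growth of the number of components. We then give a short, self-contained proof of a corrected theorem for the same estimator, covering sparse and dense sampling. After a nonrandom change of basis the estimator is essentially a Nadaraya--Watson average, so that one concentration lemma and elementary linear algebra suffice. The printed bound is recovered when the number of components grows slowly, the eigenvalues decay at the nominal rate, and the sampling density is not too uneven. We do not recover the printed dependence on the number of components when that number grows faster.
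\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Functional Principal Component Analysis (FPCA) summarizes a sample of curves by the leading eigenfunctions of their covariance. For curves recorded with noise at finitely many times, rates of convergence were obtained by \citet{YMW05} and \citet{HMW06}, and almost sure uniform rates by \citet{LH10}. \citet{ZWY25} study eigenfunctions of diverging index, and \citet{HW26} transfer uniform rates from a covariance estimator to its eigenfunctions.

A covariate may enter through the mean alone or through the whole covariance \citep{JW10}. \citet{JLAW22}, henceforth JLAW, propose an intermediate model in which the eigenvalues depend on the covariate and the eigenfunctions do not. Their Theorems 3.1--3.3 treat the mean, the pooled covariance and its eigenfunctions. These lead to their main result, Theorem 3.4, on a Weighted Least Squares (WLS) estimator of the covariate-specific eigenvalues.

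Our aim is a simple proof of that result. Since it is false as printed, we prove a corrected statement and give examples that explain the corrections. The proof rests on two observations. First, the population Gram matrix of the WLS problem is well conditioned and free of the covariate. Multiplying the regressors by its inverse turns the normal equations into a kernel average with an explicit bias. Second, first-order bounds on the preliminary estimators are enough when the number of components is fixed or grows slowly. We therefore need neither the second-order effect of the estimated mean in JLAW's Theorem 3.2, nor the refined eigenfunction rate in their Theorem 3.3, nor any perturbation series. No result of JLAW is used. Their proofs are in a supplement that we have not seen, so our comparison is with the chain of results in the article. We know of no other proof.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:est} states the results. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:disc} records what is left unproved. The assumptions are in Appendix~\ref{app:assum} and the proofs in Appendix~\ref{app:proofs}.

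\section{EIGEN-ADJUSTED FPCA}\label{sec:model}

After rescaling, let $\bbT=[0,1]$ and $\bbZ=[0,1]^p$. Subject $i$ has a covariate $Z_i\in\bbZ$ with density $f$, and a curve $X_i$. Given $Z_i=z$, the curve has mean $\mu(t,z)$ and covariance
\begin{equation}\label{eq:model}
\Gamma(s,t,z)=\sum_{l\ge1}\lambda_l(z)\phi_l(s)\phi_l(t),\qquad \lambda_1(z)\ge\lambda_2(z)\ge\dots\ge0,
\end{equation}
where the $\phi_l$ are orthonormal in $L^2(\bbT)$. We observe $Z_i$, times $T_{ij}$ with density $g$, and
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij}=\mu(T_{ij},Z_i)+U_{ij},\qquad j\le N_i,\quad i\le n.
\]
The raw covariances are $C_{i,jk}=U_{ij}U_{ik}$, $j\ne k$. The pooled covariance $\Gamma^*=\Ex\Gamma(\cdot,\cdot,Z)$ has eigenfunctions $\phi_l$ and eigenvalues $\lambda_l^*=\Ex\lambda_l(Z)$.

The target is $\bl_z=(\lambda_1(z),\dots,\lambda_L(z))^T$, where $L=L_n$ is fixed or slowly divergent. Following condition (3.10) of JLAW, whose $a_1$ is our $a$, we assume throughout that for some $a>1$ and $c>0$,
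\begin{equation}\label{eq:gap}
\lambda_j(z)-\lambda_{j+1}(z)\ge cj^{-a-1}\qquad\text{for } z\in\bbZ,\ j\le\sup\nolimits_nL_n .
\end{equation}

For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm. For matrices they are the induced norms, and for functions $\|\cdot\|$ is the $L^2$ norm. The letters $c,c'$ denote positive constants that may change from line to line.

\section{ESTIMATION}\label{sec:est}

All estimators are those of JLAW. Write $K_h(\cdot)=K(\cdot/h)/h$. For a vector argument, $K_h$ is a product kernel whose bandwidths are all of order $h$. Put $\ell_n=\log n/n$, $\gamma_{nk}=(n^{-1}\sum_iN_i^{-k})^{-1}$, and
\[
\delta_n^2=\Big(1+\frac1{\gamma_{n1}h_t}\Big)\frac{\ell_n}{h_z^p},\qquad
\delta_{n2}^2=\Big(1+\frac1{\gamma_{n1}h_\Gamma}+\frac1{\gamma_{n2}h_\Gamma^2}\Big)\ell_n .
\]
The assumptions of Appendix~\ref{app:assum} are in force in this section.

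\subsection{Mean Function and Pooled Covariance}

Let $\hat\mu(t,z)$ be the intercept in the least squares fit of $Y_{ij}$ on $(T_{ij}-t,Z_i-z)$ with weights $N_i^{-1}K_{h_t}(T_{ij}-t)K_{h_z}(Z_i-z)$. Put $\hat U_{ij}=Y_{ij}-\hat\mu(T_{ij},Z_i)$ and $\hat C_{i,jk}=\hat U_{ij}\hat U_{ik}$. Let $\hat\Gamma^*(s,t)$ be the intercept in the fit of $\hat C_{i,jk}$, $j\ne k$, on $(T_{ij}-s,T_{ik}-t)$ with weights $\{N_i(N_i-1)\}^{-1}K_{h_\Gamma}(T_{ij}-s)K_{h_\Gamma}(T_{ik}-t)$.

\begin{lem}\label{lem:pilot}
Let $\pi_n=h_t^2+h_z^2+\delta_n+h_\Gamma^2+\delta_{n2}$. Then $\pi_n\to0$ and, almost surely,
\[
\|\hat\mu-\mu\|_\infty=O(h_t^2+h_z^2+\delta_n),\qquad \|\hat\Gamma^*-\Gamma^*\|_\infty=O(\pi_n).
\]
\end{lem}

\subsection{Eigenfunctions}

Let $\hat\phi_1,\dots,\hat\phi_L$ be the leading orthonormal eigenfunctions of $\hat\Gamma^*$. The next lemma is deterministic. Its argument is known; see \citet[Theorem 3.6(c)]{LH10} and \citet[Proposition 1]{HW26}.

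\begin{lem}\label{lem:eig}
Let $\Gamma_0$ be a symmetric kernel, bounded uniformly in $n$, with leading eigenfunctions $\psi_1,\dots,\psi_L$. Suppose that each corresponding eigenvalue is simple, at least $cL^{-a}$, and at distance at least $cL^{-a-1}$ from the rest of the spectrum. If $\epsilon=\|\hat\Gamma^*-\Gamma_0\|_\infty=o(L^{-a-1})$, then with suitable signs
\[
\max_{l\le L}\|\hat\phi_l-\psi_l\|_\infty=O(L^{2a+1}\epsilon).
\]
\end{lem}

The lemma applies to $\Gamma_0=\Gamma^*$, because averaging and summing (\ref{eq:gap}) gives $\lambda_L^*\ge cL^{-a}$. Since $\Gamma^*(t,t)$ is bounded, this also gives
\begin{equation}\label{eq:Phi}
1\le\Phi_n:=\max_{l\le L}\|\phi_l\|_\infty^2\le\sup_t\sum_{l\le L}\phi_l(t)^2=O(L^a).
\end{equation}

\subsection{Covariate-specific Eigenvalues}

Let $e_l(s,t)=\phi_l(s)\phi_l(t)$ and $\be=(e_1,\dots,e_L)^T$, and define $\hat\be$ from the $\hat\phi_l$ in the same way. The WLS estimator is
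\[
\hat\bl^W_z=\arg\min_{\bl\in\mathbb R^L}\sum_{i=1}^nK_{h_\lambda}(Z_i-z)\sum_{j<k}\{\hat C_{i,jk}-\hat\be(T_{ij},T_{ik})^T\bl\}^2 .
\]
Theorem 3.4 of JLAW asserts that, almost surely,
\begin{align}
\sup_{z\in\bbZ}|\hat\bl_z^W-\bl_z|=O\big(&L^{-a}+Lh_\lambda^2+L^2(h_\Gamma^2+h_t^4+h_z^4+\delta_{n2}+\delta_n^2)\nonumber\\
&+h_t^2+h_z^2+\delta_n+(nh_\lambda^p)^{-1/2}\big).\label{eq:printed}
\end{align}
The norm is not specified there. The maximum norm is the reading most favorable to the claim.

The estimator has two biases, one from truncation and one from smoothing. Define
\[
G_{kl}=\Big(\int\phi_k\phi_l\,g\Big)^2,\qquad G=(G_{kl})_{k,l\le L},\qquad
\bb(z)=G^{-1}\Big(\sum_{l>L}G_{kl}\lambda_l(z)\Big)_{k\le L}.
\]
Let $Q_z$ be the probability measure with density proportional to $K_{h_\lambda}(u-z)f(u)$. The total bias will be
\[
\bbeta_z=\int\{\bl_u+\bb(u)\}\,Q_z(du)-\bl_z .
\]
Put $b_n=\sup_z|\bb(z)|$ and $\kappa_n=|G^{-1}|$. Let $m=\inf g$ and $M=\sup g$, and let $\bbZ_n$ be the set of $z$ whose kernel window lies inside $\bbZ$.

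\begin{lem}\label{lem:bias}
(a) The eigenvalues of $G$ lie in $[m^2,M^2]$, so $\kappa_n\le m^{-2}L^{1/2}$. If $M/m<3+2\sqrt2$, then $\kappa_n=O(1)$.

(b) $b_n\le M^2\kappa_n\sup_z\lambda_{L+1}(z)$, and $b_n=0$ if $g$ is uniform.

(c) $|\bbeta_z|\le b_n+O(h_\lambda^2)$ on $\bbZ_n$, and $|\bbeta_z|\le b_n+O(h_\lambda)$ on $\bbZ$.
\end{lem}

Let $\rho_n=(\ell_n/h_\lambda^p)^{1/2}$ and $\theta_n=(\ell_n^{1-2/\eta}/h_\lambda^p)^{1/2}$, with $\eta$ as in B.6. That assumption says that $\theta_n\to0$.

\begin{thm}\label{thm:main}
Assume A.1--A.2, B.1--B.6, S.1--S.3 and (\ref{eq:gap}). Let $L$ be fixed, or grow slowly enough that
\begin{equation}\label{eq:slow}
L^{3a+2}\pi_n\to0\qquad\text{and}\qquad L\Phi_n\theta_n\to0 .
\end{equation}
Almost surely, $\hat\bl^W_z$ is well defined for all $z$ once $n$ is large, and uniformly on $\bbZ$,
\begin{equation}\label{eq:expansion}
|\hat\bl_z^W-\bl_z-\bbeta_z|\le o(1)\,|\bbeta_z|+O(\rho_n+L^{3a+2}\pi_n).
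\end{equation}
In particular,
\begin{equation}\label{eq:rate}
\sup_{z\in\bbZ_n}|\hat\bl_z^W-\bl_z|=O\big(b_n+h_\lambda^2+\rho_n+L^{3a+2}\pi_n\big)\quad a.s.,
\end{equation}
and the same bound holds on all of $\bbZ$ with $h_\lambda$ in place of $h_\lambda^2$.
\end{thm}

Substituting Lemma~\ref{lem:bias} gives the following comparison with (\ref{eq:printed}).

\begin{cor}\label{cor}
(a) If $L$ is fixed and $\lambda_{L+1}\equiv0$, then
\[
\sup_{z\in\bbZ_n}|\hat\bl_z^W-\bl_z|=O\big(h_\lambda^2+h_\Gamma^2+\delta_{n2}+h_t^2+h_z^2+\delta_n+\rho_n\big)\quad a.s.
\]
(b) If $\sup_z\lambda_j(z)=O(j^{-a})$, $L\to\infty$, $L^{4a+2}\pi_n=O(1)$ and $L\Phi_n\theta_n\to0$, then
\[
\sup_{z\in\bbZ_n}|\hat\bl_z^W-\bl_z|=O\big(\kappa_nL^{-a}+h_\lambda^2+\rho_n\big)\quad a.s.
\]
(c) If, in addition to the conditions in (b), $M/m<3+2\sqrt2$ and $L^a(h_\lambda+\rho_n)=O(1)$, then (\ref{eq:printed}) holds exactly as printed.
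\end{cor}

\begin{rmk}
Part (a) has the bandwidth and sampling terms of (\ref{eq:printed}), apart from the logarithm in $\rho_n$. The growth conditions in (b) and (c) hold for every $L_n$ that diverges slowly enough. In that range the error from the preliminary estimators is dominated by $L^{-a}$.
\end{rmk}

\section{COUNTEREXAMPLES}\label{sec:ex}

This section is not needed for the proof of Theorem~\ref{thm:main}. In each example $p=1$, $f\equiv1$, $N_i=2$, $\mu=0$, and $X=\sum_j\lambda_j(Z)^{1/2}\xi_j\phi_j$. The $\xi_j$ and the errors are independent standard normal variables. Unless stated otherwise, $g\equiv1$, every bandwidth is $n^{-1/6}$, and $L\to\infty$ with $L=n^{o(1)}$.

In each case $\sum_j\|\lambda_j\|_\infty^{1/2}\|\phi_j\|_\infty<\infty$, so $\|X\|_\infty$ has all moments. The series for $\Gamma^*$ converges uniformly together with its first two derivatives. The examples thus satisfy both our assumptions and JLAW's A.1--A.2, B.1--B.7 and (3.10).

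\subsection{Example 1: The Boundary}

Take $\phi_j(t)=\sqrt2\cos(\pi jt)$, $\lambda_j(z)=(1+z)j^{-4}$, $a=4$ and $h_\lambda=L^{-2}$. The first coordinate of $\bbeta_0$ is $2h_\lambda\int_0^1uK(u)\,du$. By (\ref{eq:expansion}), the error at $z=0$ is eventually at least $cL^{-2}$, whereas (\ref{eq:printed}) claims $O(L^{-3})$. This is the familiar boundary bias of a local constant fit \citep{FG96}.

\subsection{Example 2: The Logarithm}

Keep these $\phi_j$, and take $\lambda_j=j^{-4}$, $a=4$, $L=\lceil n^{1/100}\rceil$ and $h_\lambda=L^6/n$. Then (\ref{eq:slow}) holds with $\eta=100$, and (\ref{eq:printed}) claims $O(L^{-3})$. Both $L^{14}\pi_n$ and $L\rho_n^2$ are $o(L^{-3})$. Hence (\ref{eq:A}), (\ref{eq:replace}) and (\ref{eq:resid}) below give
\[
\hat\lambda_1^W(z)-\lambda_1=\frac1n\sum_iK_{h_\lambda}(Z_i-z)R_i+o(L^{-3}),
\]
where $R_i$ is $e_1(C-\be^T\bl)$ evaluated at the single pair of subject $i$.

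The $R_i$ are centered and independent of the $Z_i$. Their third absolute moments are bounded, and their variance has a positive limit. Multiply the sum by $L^3=(nh_\lambda)^{1/2}$ and evaluate it at $r$ distinct interior points. The windows are eventually disjoint, so Lyapunov's theorem gives $r$ independent copies of a nondegenerate normal variable in the limit. Since $r$ is arbitrary, $L^3\sup_{\bbZ_n}|\hat\bl^W_z-\bl_z|\to\infty$ in probability.

\subsection{Example 3: Truncation}

Here $\lambda_j=j^{-8}$ and $a=8$, and yet the error is not $O(L^{-a})$. The idea comes from \citet{T09}, who uses a tree to construct a matrix that is invertible on $\ell^2$ but not on $\ell^\infty$.

For $D=1,2,\dots$ take the complete $64$-ary rooted tree of depth $D$. Number all vertices consecutively, tree by tree, with the leaves of each tree last. Indices within a tree differ by a factor of at most $128$. On a given tree, let $S_{vw}=1$ if $w$ is the parent of $v$, and $S_{vw}=0$ otherwise. Put
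\[
H=I+(I+S/2)(I+S/2)^T.
\]
Since $\|S\|=8$, we have $I\le H\le26I$. The diagonal of $H$ is $2$ at the root and $9/4$ elsewhere. Its other nonzero entries are $1/2$ between parent and child and $1/4$ between siblings.

We realize $H$ by a standard dilation. Let $g$ be a smooth positive density equal to $g_0$ on $[0,1/3]$ and to $26g_0$ on $[2/3,1]$. In these two intervals choose $L^2$-normalized rescaled copies $u_j$ and $v_j$ of a smooth bump, with disjoint supports of length of order $j^{-2}$. On each tree define the vector of eigenfunctions by
\[
\bm\phi=\{(26I-H)/25\}^{1/2}\bm u+\{(H-I)/25\}^{1/2}\bm v .
\]
Then $\int\bm\phi\bm\phi^T=I$, $\int\bm\phi\bm\phi^Tg=g_0H$, and $\|\phi_j^{(r)}\|_\infty=O(j^{1+2r})$. Thus $G_{vw}=g_0^2H_{vw}^2$ within a tree, and $G_{vw}=0$ across trees.

Let $L$ be the index of the last internal vertex of tree $D=D_n$, where $D_n\to\infty$ as slowly as we please. On that tree let $y_v$ be the $v$-th coordinate of $\bb$ at internal vertices, and let $y_v=-\lambda_v$ at leaves. By the definition of $\bb$, $\sum_wH_{vw}^2y_w=0$ at every internal $v$. The averages $x_d$ of $y$ at depth $d$ therefore satisfy
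\[
4x_0+16x_1=0,\qquad \tfrac14x_{d-1}+9x_d+16x_{d+1}=0\quad(0<d<D).
\]
Induction gives $|x_d|\le(2/3)^d|x_0|$, because $\frac14\cdot\frac94+9\cdot\frac32<16$. Also $|x_D|\ge(128L)^{-8}$. Hence $|\bbeta_z|=|\bb|\ge c(3/2)^DL^{-8}$. By (\ref{eq:expansion}) the error is at least of this order at every $z$, whereas (\ref{eq:printed}) claims $O(L^{-8})$.

\subsection{Example 4: The Factor $L^2$}

Here smoothing exchanges two eigenfunctions. Fix an integer $s\ge8$, and a smooth $\chi$ supported in $[-1,1]$ with $0\le\chi\le\chi(0)=1$. Let $J=\{2^{2^r}:r\ge1\}$. Put $\lambda_j=j^{-8}$ and $w_j=wj^{-2}$ for a small $w>0$, except that
\[
\lambda_{j-1}(z)=j^{-8}+j^{-3s}+j^{-2s}\chi\{j^s(z-\tfrac12)\},\qquad w_{j-1}=w_j/2\qquad(j\in J).
\]
Then B.5 holds, and (\ref{eq:gap}) holds with $a=3s-1$. Let $\phi_j$ be a normalized translate of $\chi(\cdot/w_j)$, supported in $[1/4,3/4]$ at distance at least $w_j$ from the other supports. Take $L\in J$ and $h_\Gamma^2=L^{5-3s}$. The right side of (\ref{eq:printed}) is then $O(L^{7-3s})$.

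As in the proof of Lemma~\ref{lem:pilot}, replacing $\hat C$ by $C$ and the kernel sums by their expectations changes $\hat\Gamma^*$ by $O(n^{-c})$ uniformly. Since $g\equiv1$ and $\Gamma^*$ vanishes near the boundary, the resulting kernel is
\[
\Gamma_0=\sum_j\lambda_j^*\,(K_{h_\Gamma}*\phi_j)\otimes(K_{h_\Gamma}*\phi_j).
\]
For $j\le L$, the support of $K_{h_\Gamma}*\phi_j$ is disjoint from the others. So this function is an eigenfunction of $\Gamma_0$, and by Taylor expansion its eigenvalue is
\[
\lambda_j^*\|K_{h_\Gamma}*\phi_j\|^2=\lambda_j^*\big[1-\{c_0+o(1)\}h_\Gamma^2/w_j^2\big],\qquad c_0>0 .
\]
The terms with $j>L$ form an operator of norm at most $\lambda^*_{L+1}$.

These shifts are $O(L^{5-3s})$. All gaps among $\lambda^*_1,\dots,\lambda^*_{L+1}$ are at least $cL^{-3s/2}$, except that $\lambda^*_{L-1}-\lambda^*_L=O(L^{-3s})$. The shift at $L-1$ exceeds the shift at $L$ by at least $cL^{1-3s}$. Hence exactly these two eigenvalues change places, and the $(L-1)$-th eigenfunction $\psi$ of $\Gamma_0$ is proportional to $K_{h_\Gamma}*\phi_L$.

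Lemma~\ref{lem:eig} applies to $\Gamma_0$. Steps 1 and 2 of the proof of Theorem~\ref{thm:main} use the $\phi_l$ only through that lemma, orthonormality and (\ref{eq:Phi}). They therefore apply to the eigenfunctions of $\Gamma_0$, with $G=I$, and give
\[
\hat\lambda^W_{L-1}(\tfrac12)=\int\sum_j\lambda_j(u)\langle\psi,\phi_j\rangle^2\,Q_{1/2}(du)+O(n^{-c})\le L^{-8}+O(n^{-c}).
\]
But $\lambda_{L-1}(\frac12)\ge L^{-8}+L^{-2s}$. The error is thus eventually at least $L^{-2s}/2=L^{s-5}h_\Gamma^2/2$, which contradicts (\ref{eq:printed}). Replacing $L^2$ there by any other power independent of $a$ would not repair the bound.

\section{DISCUSSION}\label{sec:disc}

Theorem~\ref{thm:main} differs from (\ref{eq:printed}) in the boundary term, the logarithm, the truncation term and the power of $L$. The four examples show that each of these needs some change under JLAW's hypotheses.

We do not claim that the exponent $3a+2$ or the conditions (\ref{eq:slow}) are sharp. In (\ref{eq:rate}) that power also multiplies the first-order error of $\hat\mu$, which carries no factor of $L$ in (\ref{eq:printed}). Moreover, Example 4 does not satisfy $\lambda_j=O(j^{-a})$. Under that additional condition the factor $L^2$ may be correct up to the choice $L^{a+2}h_\Gamma^2\asymp1$ in JLAW's Corollary 3.4. We have neither proved nor disproved this.

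\appendix
\section{Assumptions}\label{app:assum}

The labels A.1--B.6 correspond to those of JLAW. Their B.7 is not needed. All bandwidths tend to zero.

\begin{itemize}
\item[A.1] $f$ and $g$ are bounded away from zero and infinity, and $f$ is Lipschitz.
\item[A.2] $K$ is an even probability density of bounded variation that vanishes outside $[-1,1]$.
\item[B.1] $\mu$ has bounded second derivatives.
\item[B.2] For some $q_\mu>2$, $\Ex|U_{ij}|^{q_\mu}<\infty$ and $\ell_n^{1-2/q_\mu}=o\{h_z^p(h_t^2+h_t/\gamma_{n1})\}$.
\item[B.3] $\Gamma^*$ has bounded second derivatives.
\item[B.4] For some $q_\Gamma>2$, $\Ex|U_{ij}|^{2q_\Gamma}<\infty$ and $\ell_n^{1-2/q_\Gamma}=o(h_\Gamma^4+h_\Gamma^3/\gamma_{n1}+h_\Gamma^2/\gamma_{n2})$.
\item[B.5] The first two derivatives of $\lambda_l$ are bounded, uniformly in $l\le\sup_nL_n$.
\item[B.6] For some $\eta>2$, $\Ex|U_{ij}|^{2\eta}<\infty$ and $\ell_n^{1-2/\eta}=o(h_\lambda^p)$.
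\end{itemize}

We have read B.5 as uniform in $l$, and the $\eta$ of B.6 as a moment exponent. We also specify the sampling scheme, which JLAW's list does not do in full.

\begin{itemize}
\item[S.1] The pairs $(Z_i,X_i)$, the times $T_{ij}$ and the centered errors $\varepsilon_{ij}$, $i,j\ge1$, form three independent i.i.d.\ families.
\item[S.2] The $N_i\ge2$ are nonrandom, may depend on $n$, and satisfy $\max_iN_i^2=O(n^{-1}\sum_iN_i^2)$.
\item[S.3] $\sup_{t,z}\Ex\{X(t)^4\mid Z=z\}<\infty$.
\end{itemize}

S.1 is the scheme of \citet{LH10} with a covariate added. If the times depended on $Z_i$, the regression of $C_{i,jk}$ on $(T_{ij},T_{ik})$ would in general not be $\Gamma^*$. S.2 covers bounded $N_i$, and equal or comparable $N_i$ of any size. S.3 plays the role of the uniform moment condition C.3 that JLAW impose for their lemmas.

\section{Proofs}\label{app:proofs}
\renewcommand{\theequation}{P.\arabic{equation}}

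Bounds on random quantities hold almost surely, and $\ave$ denotes an arithmetic mean. Put $V_i^2=\sup_N\ave_{j\le N}U_{ij}^2$. The $V_i$ are i.i.d., and $\ave_{j\ne k}C_{i,jk}^2\le2V_i^4$. Since $(U_{ij})_j$ is exchangeable, the averages defining $V_i^2$ form a reverse martingale. Doob's inequality gives $\Ex V_i^q<\infty$ whenever $q>2$ and $\Ex|U_{ij}|^q<\infty$.

\subsection{A Concentration Lemma}

The method of truncation, discretization and Bernstein's inequality is that of \citet{HJS88} and \citet{LH10}. We state it in a form that serves all three smoothing steps.

\begin{lem}\label{lem:conc}
Let $k(u)=\prod_{r\le d}k_r(u_r)$, where each $k_r$ has bounded variation and vanishes outside $[-1,1]$. Let $h$ be a vector of bandwidths with product $\bar h$. Let $F_i\ge0$ be a fixed function of subject $i$, with $\Ex F_i^q<\infty$ for some $q>2$.

For each $n$, let $(W_{i\alpha},\xi_{i\alpha})\in\mathbb R\times\mathbb R^d$ be functions of subject $i$, with $\alpha$ in a finite nonrandom set. Suppose that the coordinates of the $\xi_{i\alpha}$ have uniformly bounded densities and that $\ave_\alpha W_{i\alpha}^2\le H_n^2F_i^2$. Put
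\[
f_i(x)=\bar h^{-1}\ave_\alpha W_{i\alpha}\,k\{(\xi_{i\alpha}-x)/h\}.
\]
If $\ave_i\Ex f_i(x)^2\le\sigma_n^2$ on $[0,1]^d$, then
\[
\sup_{x\in[0,1]^d}\big|\ave_i\{f_i(x)-\Ex f_i(x)\}\big|=O\big(\sigma_n\ell_n^{1/2}+H_n\bar h^{-1}\ell_n^{1-1/q}\big).
\]
This holds uniformly over any $n^{O(1)}$ arrays $W$ with the same $F_i$, $H_n$ and $\sigma_n$.
\end{lem}

\begin{proof}
Rescale $W$ so that $H_n=\bar h$. Then $|f_i|\le cF_i$. With $B=\ell_n^{-1/q}$, we have $\ave_iF_i1(F_i>B)\le B^{1-q}\ave_iF_i^q=O(B\ell_n)$, both almost surely and in mean. So we may multiply $f_i$ by $1(F_i\le B)$.

Cut $[0,1]^d$ into cubes of side $n^{-2}$, and consider one with a corner $y$. Let $v_r(u)$ be the variation of $k_r$ on $(-\infty,u]$. For $x$ in the cube, $k\{(\xi-x)/h\}$ differs from $k\{(\xi-y)/h\}$ by at most
\[
\omega(\xi)=c\sum_r\Big\{v_r\Big(\frac{\xi_r-y_r+n^{-2}}{h_r}\Big)-v_r\Big(\frac{\xi_r-y_r-n^{-2}}{h_r}\Big)\Big\}.
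\]
Each summand is bounded and has integral $O(n^{-2})$ in $\xi_r$. By Cauchy--Schwarz,
\[
|f_i(x)-f_i(y)|\le D_i:=B\{\ave_\alpha\omega(\xi_{i\alpha})^2\}^{1/2},\qquad D_i\le cB,\qquad \Ex D_i^2\le cB^2/n^2 .
\]

Consider $n$ independent variables bounded by $cB$, whose second moments average at most $\tau^2$. By Bernstein's inequality their mean is within $c'(\tau\ell_n^{1/2}+B\ell_n)$ of its expectation, except with probability at most any prescribed power of $1/n$, if $c'$ is large. Apply this to the $f_i(y)$ and to the $D_i$, and note that $\Ex D_i=O(B\ell_n)$. A union bound over cubes and arrays and the Borel--Cantelli lemma finish the proof.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:pilot}--\ref{lem:bias}}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
First use $C$ in place of $\hat C$. Both estimators are then local linear fits to responses $\varphi(\xi)+W$, where $\Ex(W\mid\xi)=0$ and $\varphi$ has bounded second derivatives. Lemma~\ref{lem:conc} applies with $H_n=O(1)$ and the following choices.
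\[
\begin{array}{ccccc}
\varphi&\xi&F_i&q&\sigma_n^2\\\hline
\mu&(T_{ij},Z_i)&1+V_i&q_\mu&c\,\delta_n^2/\ell_n\\
\Gamma^*&(T_{ij},T_{ik})&1+V_i^2&q_\Gamma&c\,\delta_{n2}^2/\ell_n
\end{array}
\]
To check $\sigma_n^2$, expand $f_i(x)^2$. By S.3 the second moments of the $W$'s, given $Z_i$ and the times, are bounded. In the first row, terms with distinct indices have expectation $O(h_z^{-p})$, and the remaining fraction $1/N_i$ have expectation $O(h_z^{-p}h_t^{-1})$. In the second row, terms whose two pairs share $r\in\{0,1,2\}$ indices have expectation $O(h_\Gamma^{-r})$ and form a fraction $O(N_i^{-r})$.

B.2 and B.4 say that the second term in Lemma~\ref{lem:conc} is negligible beside the first. Since $\sigma_n^2=O(1/\bar h)$, they also give $\ell_n/\bar h\to0$, and hence $\sigma_n^2\ell_n\to0$.

Let $P=(1,\{(\xi-x)/h\}^T)^T$, and let $\langle\cdot\rangle_x$ be the kernel-weighted average $\ave_i\ave_\alpha K_h(\xi_{i\alpha}-x)(\cdot)$, with the bandwidths of the fit. Every window contains a full orthant about $x$ on which the design density is bounded below. So the eigenvalues of $\Ex\langle PP^T\rangle_x$ lie between positive constants. By Lemma~\ref{lem:conc} with $W=1$, the same is eventually true of $\langle PP^T\rangle_x$. The fit reproduces affine functions, so its error is the first coordinate of
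\[
\langle PP^T\rangle_x^{-1}\big\langle P\{W+O(\|h\|^2)\}\big\rangle_x=O(\sigma_n\ell_n^{1/2}+\|h\|^2).
\]

This proves the bound for $\hat\mu$, from which
\begin{equation}\label{eq:Chat}
|\hat C_{i,jk}-C_{i,jk}|\le O(\pi_n)(1+|U_{ij}|+|U_{ik}|).
\end{equation}
The last factor has kernel-weighted average $O(1)$, again by Lemma~\ref{lem:conc}. So restoring $\hat C$ changes the covariance fit by $O(\pi_n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
Identify kernels with integral operators, and put $\Delta=\hat\Gamma^*-\Gamma_0$. Let $\hat\nu$ and $\nu$ be the $l$-th eigenvalues of $\hat\Gamma^*$ and $\Gamma_0$. The min--max principle gives $|\hat\nu-\nu|\le\epsilon$. Since $(\hat\nu-\Gamma_0)\hat\phi_l=\Delta\hat\phi_l$, the part of $\hat\phi_l$ orthogonal to $\psi_l$ has norm $O(L^{a+1}\epsilon)$. With the right sign, so does $\hat\phi_l-\psi_l$. Now
\[
\hat\nu(\hat\phi_l-\psi_l)=\Delta\hat\phi_l+\Gamma_0(\hat\phi_l-\psi_l)+(\nu-\hat\nu)\nu^{-1}\Gamma_0\psi_l .
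\]
By Cauchy--Schwarz the right side is uniformly $O(L^{a+1}\epsilon)$. Divide by $\hat\nu\ge cL^{-a}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The $e_l$ are orthonormal in $L^2(\bbT^2)$, and $x^TGx=\iint(x^T\be)^2g(s)g(t)\,ds\,dt$. This bounds the eigenvalues of $G$. Bessel's inequality gives $\sum_{l\ge1}G_{kl}\le\int\phi_k^2g^2\le M^2$, and $G_{kl}=0$ for $k\ne l$ when $g\equiv1$. This proves (b).

Put $y=\int\phi_k^2g\ge m$, so that $G_{kk}=y^2$. From $(M-g)(g-m)\ge0$ we obtain the Kantorovich-type bound
\[
\sum_lG_{kl}\le(M+m)y-Mm\le\frac{(M+m)^2}{4Mm}\,G_{kk}.
\]
The fraction is less than $2$ when $M/m<3+2\sqrt2$. Then $G$ is diagonally dominant with a fixed margin. Looking at the largest coordinate of $x$ gives $|Gx|\ge c|x|$, as in \citet{V75}. This completes (a).

For (c), expand $\bl_u$ about $z$ using B.5. The linear term is $O(h_\lambda)$. On $\bbZ_n$ its integral is $O(h_\lambda^2)$, because $K$ is even and $f$ is Lipschitz.
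\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For an array $W=(W_{i,jk})$ define
\[
[W]_z=\frac{\sum_iK_{h_\lambda}(Z_i-z)\sum_{j<k}W_{i,jk}}{\Ex K_{h_\lambda}(Z-z)\,\sum_i\binom{N_i}2}.
\]
Functions on $\bbT^2$ are evaluated at $(T_{ij},T_{ik})$. Thus $\hat\bl_z^W=[\hat\be\hat\be^T]_z^{-1}[\hat\be\hat C]_z$.

Let $W_{i,jk}$ be a nonrandom function of $(T_{ij},T_{ik},U_{ij},U_{ik})$, with $\Ex(W^2\mid Z)\le v^2$ and $\ave_{j<k}W_{i,jk}^2\le H^2(1+V_i^2)^2$. By A.1, $\Ex K_{h_\lambda}(Z-z)\ge c$. By S.2, each subject has a fraction $O(1/n)$ of all pairs. By Jensen's inequality, Lemma~\ref{lem:conc} applies with $\xi=Z_i$, $q=\eta$ and $\sigma_n^2=cv^2h_\lambda^{-p}$. Uniformly in $z$ and over polynomially many $W$, it gives
\begin{equation}\label{eq:NW}
[W]_z=\int\Ex(W\mid Z=u)\,Q_z(du)+O\{(v+H\theta_n)\rho_n\}.
\end{equation}
Note that $L=O(n)$ by (\ref{eq:slow}), and that $\rho_n\le\theta_n$.

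\medskip\noindent\emph{Step 1: change of basis.}
Put $\bd=G^{-1}\be$. Then
\[
\Ex(\bd\be^T\mid Z)=I,\qquad \Ex(d_k^2\mid Z)=(G^{-1})_{kk}\le m^{-2},\qquad |d_k|\le m^{-2}L^{1/2}\Phi_n .
\]
Apply (\ref{eq:NW}) to $d_ke_l$, with $v=c\Phi_n$ and $H=cL^{1/2}\Phi_n^2$. By (\ref{eq:slow}), $A_z=[\bd\be^T]_z$ differs from $I$ by $O(\Phi_n\rho_n)$ in each entry. Hence
\begin{equation}\label{eq:A}
|A_z-I|+\|A_z-I\|=O(L\Phi_n\rho_n)=o(1).
\end{equation}
The estimator that uses the true mean and eigenfunctions is therefore
\[
\tilde\bl_z:=[\be\be^T]_z^{-1}[\be C]_z=A_z^{-1}[\bd C]_z .
\]
By S.3, (\ref{eq:NW}) applies to $d_kC$ with $v=c$ and $H=cL^{1/2}\Phi_n$. So $[d_kC]_z$ is within $O(\rho_n)$ of its bounded expectation, and $|\tilde\bl_z|=O(1)$.

\medskip\noindent\emph{Step 2: the preliminary estimators.}
By (\ref{eq:Phi}), $\sup\|\be\|=O(L^a)$. By Lemmas~\ref{lem:pilot} and~\ref{lem:eig},
\[
\zeta:=\sup\|\hat\be-\be\|=O(L^{1/2}\cdot L^{a/2}\cdot L^{2a+1}\pi_n)=o(1).
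\]
By (\ref{eq:A}), the eigenvalues of $[\be\be^T]_z=GA_z$ eventually lie between positive constants. By (\ref{eq:NW}) and (\ref{eq:Chat}), $[1+|C|]_z=O(1)$ and $[|\hat C-C|]_z=O(\pi_n)$. Cauchy--Schwarz for $[\cdot]_z$ then shows that $E_z=[\hat\be\hat\be^T]_z-[\be\be^T]_z$ satisfies $\|E_z\|=O(\zeta)$. So $[\hat\be\hat\be^T]_z$ eventually has an inverse of bounded spectral norm. Subtracting the two sets of normal equations gives
\[
\hat\bl^W_z-\tilde\bl_z=[\hat\be\hat\be^T]_z^{-1}\big\{[(\hat\be-\be)\hat C]_z+[\be(\hat C-C)]_z-E_z\tilde\bl_z\big\},
\]
and therefore
\begin{equation}\label{eq:replace}
\|\hat\bl^W_z-\tilde\bl_z\|=O(\zeta+L^a\pi_n+L^{1/2}\zeta)=O(L^{3a+2}\pi_n).
\end{equation}

\medskip\noindent\emph{Step 3: the kernel average.}
By (\ref{eq:model}) and S.1, $\Ex(\bd C\mid Z=u)=\bl_u+\bb(u)$. Also $|\be^T\bl_y|\le\sup_t\Gamma(t,t,y)\le c$ for every $y\in\bbZ$. So (\ref{eq:NW}) applies to $d_k(C-\be^T\bl_y)$ with $v=c$ and $H=cL^{1/2}\Phi_n$, simultaneously for $k\le L$ and for $y$ in a grid of mesh $1/n$.

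Take $y$ to be the grid point nearest to $z$. Replacing $\bl_y$ by $\bl_z$ changes the average by $A_z(\bl_y-\bl_z)=O(1/n)$. Thus, in the maximum norm,
\begin{equation}\label{eq:resid}
A_z(\tilde\bl_z-\bl_z)=[\bd(C-\be^T\bl_z)]_z=\bbeta_z+O(\rho_n).
\end{equation}
Together, (\ref{eq:A}), (\ref{eq:replace}) and (\ref{eq:resid}) give (\ref{eq:expansion}). The remaining assertions follow from Lemma~\ref{lem:bias}(c). \qed

\end{document}
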